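# On the Cumulants of MIMO Mutual Information in IID Rayleigh Fading: A Short Painlevé Based Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McKay and Chen expanded the cumulants of the mutual information of an $n\times m$ IID Rayleigh MIMO channel in powers of $1/n$, by inserting an assumed series into a Painlevé V equation. This paper gives a short proof of both the equation and the expansion. The equation comes from two singular $2\times2$ matrices. The expansion comes from differentiating the equation once and iterating a linear operator, starting from a crude moment bound. It holds to every order for each fixed cumulant, provided the antenna ratio $m/n\ge1$ stays bounded. The error is uniform for bounded SNR, and uniform over all SNRs if $m/n$ also stays away from one. Two explicit formulas generate the leading terms and the first corrections of all cumulants. The other coefficients follow from one algebraic recursion and an elementary integration. We also recover the contrast between equal and unequal antenna arrays at large SNR.

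## I. Introduction

The outage capacity of a multiple-input multiple-output (MIMO) channel is determined by the distribution of its mutual information. Under independent and identically distributed (IID) Rayleigh fading, the mutual information is a linear statistic of a complex Wishart matrix [1]. Its moment generating function (MGF) is a Hankel determinant [2], which is exact but hard to interpret. For large antenna arrays the distribution is close to Gaussian [3], [4], and the higher cumulants measure the departure from this limit.

Chen and McKay [5] expressed the MGF through a Painlevé V equation, using ladder operators. Their argument is reviewed in [6], and the equation was also obtained by integrable-systems methods in [7]. Starting from it, Li, McKay and Chen [8] derived their main result, the expansion

$$
\kappa_\ell\sim\sum_{k\ge0}C_{\ell,k}\,n^{2-\ell-2k}\tag{1}
$$

of the $\ell$-th cumulant, with coefficients in closed form for any signal-to-noise ratio (SNR) and antenna ratio. They concluded that (1) remains valid at arbitrarily large SNR for unequal arrays, but not for equal arrays.

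In [8], the form of (1) is inferred from the first terms of a small-SNR series, and no remainder is estimated. Three separate recursions then give $C_{\ell,0}$, $C_{\ell,1}$ and $C_{1,k}$. Rigorous expansions of this type are known for broad classes of ensembles, through Riemann–Hilbert analysis [9], loop equations with concentration estimates [10], or polynomial interpolation [11].

In this paper, we prove the Painlevé equation and (1) without any of these tools, and without ladder operators. The argument has three parts.

1. Dividing two orthogonal polynomials by a linear factor produces a singular matrix. Two such matrices give the Painlevé equation.
2. The derivative of this equation is linear in each new cumulant. Each iteration of the linear equation gains a factor $n^{-2}$, so a polynomial bound in $n$ is enough to start. We borrow this iteration from Haagerup and Thorbjørnsen [12], who applied it to means of linear statistics of the Gaussian unitary ensemble.
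3. A single substitution solves the leading-order equation for all cumulants together. The substitution is due to Arquès [13], [14], who used it to count hypermaps; see also [15].

The Edgeworth and saddle point formulas in [8] are approximations proposed there without error bounds. We make no claim about them, or about the tail asymptotics deduced from them.

Section II sets up the model and proves the Painlevé representation. Section III proves (1) and computes its coefficients. Section IV treats large SNR. The Appendix compares the argument with earlier derivations.

## II. System Model

Let $\mathbf H$ be an $n\times m$ channel matrix with IID $\mathcal{CN}(0,1)$ entries, known to the receiver, and let $\beta=m/n\ge1$. With an isotropic Gaussian input and SNR $P>0$, the mutual information is

$$
\mathcal I=\ln\det\Big(\mathbf I+\frac Pm\mathbf H\mathbf H^\dagger\Big)=\ln\det\Big(\mathbf I+\frac{\mathbf W}{x}\Big),\qquad \mathbf W:=\frac{\mathbf H\mathbf H^\dagger}{n},\quad x:=\frac\beta P. \tag{2}
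$$

A channel with more receive than transmit antennas reduces to (2) on replacing $P$ by $\beta P$. The MGF and the cumulants are defined by

$$
\mathcal M(\lambda)=\mathbb E\,e^{\lambda\mathcal I},\qquad \ln\mathcal M(\lambda)=\sum_{\ell\ge1}\kappa_\ell\frac{\lambda^\ell}{\ell!}.
$$

We regard them as functions of $x$. A prime denotes $d/dx$, and $\theta:=x\,d/dx$.

We use two classical facts about densities on $(0,\infty)^n$ proportional to $\prod_{i<j}(y_i-y_j)^2\prod_iw(y_i)$.

- The eigenvalues of $\mathbf H\mathbf H^\dagger$ have such a density, with $w(y)=y^{m-n}e^{-y}$ [1].
- For a positive weight $w$ with finite moments, the mean of $\prod_i(z-y_i)$ is the monic orthogonal polynomial of degree $n$ for $w$. This is Heine's formula [16, §2.2].

**Proposition 1** (Chen and McKay [5]; [8, Proposition 1]). *For all $m\ge n\ge1$, $P>0$ and real $\lambda$,*

$$
\mathcal M(\lambda)=\exp\Big(\int_\infty^{\beta/P}\frac{G(x)}{x}\,dx\Big),\tag{3}
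$$

*where $G:=\theta\ln\mathcal M$ satisfies*

$$
(xG'')^2=n^2\Big(xG'-G+\frac{n+m+\lambda}{n}G'\Big)^2-4(xG'-G+nm)(G'^2+n\lambda G').\tag{4}
$$

*Proof.* Since $\mathcal M\to1$ as $x\to\infty$, (3) holds. Put $t=nx$, $\alpha=m-n$ and

$$
w(y)=y^\alpha(y+t)^\lambda e^{-y},\qquad \langle f\rangle=\int_0^\infty fw\,dy .
$$

Let $\varphi=y^n-by^{n-1}+\cdots$ and $\chi$ be the monic orthogonal polynomials of degrees $n$ and $n-1$. Define $h=\langle\chi^2\rangle$, $a=\langle\varphi^2\rangle/h$ and

$$
R=\frac{\lambda}{ah}\Big\langle\frac{\varphi^2}{y+t}\Big\rangle,\qquad
S=\frac\lambda h\Big\langle\frac{\chi^2}{y+t}\Big\rangle,\qquad
r=\frac\lambda h\Big\langle\frac{\varphi\chi}{y+t}\Big\rangle .
$$

In each integrand, divide one polynomial factor by $y+t$ with remainder. By orthogonality the quotient contributes nothing, except when the quotient of $\varphi$ is paired with $\chi$, which contributes $h$. Hence

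$$
\begin{pmatrix}aR&r\\ r-\lambda&S\end{pmatrix}
=\frac\lambda h\begin{pmatrix}\langle\varphi/(y+t)\rangle\\ \langle\chi/(y+t)\rangle\end{pmatrix}
\begin{pmatrix}\varphi(-t)&\chi(-t)\end{pmatrix}.
$$

This matrix is singular, so

$$
aRS=r(r-\lambda).\tag{5}
$$

For $\alpha>0$, define $R_0,S_0,r_0$ in the same way, with $\alpha/y$ in place of $\lambda/(y+t)$. The same argument gives $aR_0S_0=r_0(r_0-\alpha)$. For a polynomial $f$, integration by parts gives

$$
\Big\langle\frac{df}{dy}\Big\rangle=\Big\langle\Big(1-\frac\alpha y-\frac{\lambda}{y+t}\Big)f\Big\rangle .
$$

For $f=\varphi^2,\ \chi^2,\ \varphi\chi,\ y\varphi\chi$, the left side equals $0,\ 0,\ nh,\ bh$. The first three cases give $R_0=1-R$, $S_0=1-S$ and $r_0=-n-r$. Together with the fourth, we obtain

$$
a(1-R)(1-S)=(r+n)(r+m),\qquad b=a+tr.\tag{6}
$$

Letting $\alpha\downarrow0$ through real values extends (6) to $\alpha=0$.

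Let a dot denote $d/dt$. Differentiating $\langle\varphi\chi\rangle=0$, $\langle\varphi^2\rangle$ and $\langle\chi^2\rangle$ gives

$$
\dot b=r,\qquad \dot a=a(R-S).\tag{7}
$$

Rescaling the eigenvalues by $t$ gives

$$
\mathcal M=\text{const}\cdot t^{nm}\int\prod_{i<j}(y_i-y_j)^2\prod_iy_i^\alpha(1+y_i)^\lambda e^{-ty_i}\,dy_i .
$$

Thus $G$ equals $nm$ minus the mean of $\sum_iy_i$ under the weight $w$. By Heine's formula, $G=nm-b$. Now (6) and (7) give $r=-\dot G$ and $a=t\dot G-G+nm$. Therefore (5)–(7) become

$$
aRS=\dot G(\dot G+\lambda),\qquad a(R+S)=t\dot G-G+(n+m+\lambda)\dot G,\qquad a(R-S)=t\ddot G .
$$

Substituting these into $(R-S)^2=(R+S)^2-4RS$, with $t=nx$, gives (4). ∎

Since $\mathcal M$ is entire in $\lambda$, (4) also holds for complex $\lambda$ wherever $\mathcal M\ne0$.

## III. Systematic Derivation of the Cumulants

Put $\Delta=x^2+2(1+\beta)x+(\beta-1)^2$. For $s$ near zero, define $A,B,C$ by

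$$
xA(1+B+C)=1,\qquad xB(1+A+C)=\beta,\qquad xC(1+A+B)=-s,\tag{8}
$$

taking the branch that at $s=0$ has

$$
A=\frac{\sqrt\Delta-x+1-\beta}{2x},\qquad B=\frac{\sqrt\Delta-x-1+\beta}{2x},\qquad C=0 .
$$

We abbreviate

$$
D=1+A+B+C,\qquad E=ABC,\qquad \Pi=(1+A)(1+B)(1+C),\qquad J=D^2+4E .
$$

The Jacobian determinant of (8) is $x^3J$, which equals $x\Delta>0$ at $s=0$. So the branch exists, and its Taylor coefficients in $s$ are rational in $x$, $\beta$ and $\sqrt\Delta$. The implicit function theorem at $1/x=0$ shows that these coefficients are $O(1/x)$ as $x\to\infty$. All series in $s$ below are read coefficient by coefficient.

**Theorem 1.** *There are coefficients $C_{\ell,k}$, depending only on $P$ and $\beta$, with the following properties.*

*(a) Fix $\ell,N\ge1$ and $0<\delta<1/2$. As $n\to\infty$,*

$$
\kappa_\ell=\sum_{k<N}C_{\ell,k}\,n^{2-\ell-2k}+O\big(n^{2-\ell-2N}\big),\tag{9}
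$$

*uniformly in each of the regions*

$$
\text{(i)}\ \ 0<P\le1/\delta,\ \ 1\le\beta\le1/\delta;\qquad\qquad
\text{(ii)}\ \ 0<P<\infty,\ \ 1+\delta\le\beta\le1/\delta .
$$

*(b) The series $\mathcal K_k=\sum_{\ell\ge1}C_{\ell,k}s^\ell/\ell!$ satisfy*

$$
\partial_s\mathcal K_0=(\beta+s)\ln(1+A)+(1+s)\ln(1+B)-s\ln(1+A+B)-xAB,\tag{10}
$$

$$
\mathcal K_1=\frac1{12}\ln\frac{(1+A+B)(1+A+C)(1+B+C)}{\Pi\sqrt J}.\tag{11}
$$

*(c) Every $C_{\ell,k}$ is the integral of a rational function of $x$ and $\sqrt\Delta$, and is therefore elementary. The integrands are given by (20) and the algebraic recursion (21).*

### A. A Linear Equation for Each Cumulant

Put $\lambda=ns$ and $U=G/n^2$. Then $U=\sum_{\ell\ge1}U_\ell s^\ell$, where $U_\ell=n^{\ell-2}\theta\kappa_\ell/\ell!$. With $p=U'$, $v=xU'-U$ and $c=1+\beta+s$, equation (4) reads

$$
n^{-2}(xU'')^2=Q(v,p):=(v+cp)^2-4(v+\beta)p(p+s).\tag{12}
$$

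For $s\ne0$, the function $U$ is analytic in $x$. It is not affine, since otherwise convergence of the integral in (3) would force $\mathcal M\equiv1$. We may therefore differentiate (12), using $v'=xp'$, and cancel $2U''$:

$$
n^{-2}\theta^2U'=\tfrac12(xQ_v+Q_p)=(x+c)(v+cp)-2xp(p+s)-2(v+\beta)(2p+s).\tag{13}
$$

Subscripts on $Q$ denote partial derivatives. Expanding the right side gives

$$
LU=n^{-2}\theta^2U'+F,\tag{14}
$$

where

$$
\begin{aligned}
Lf&=\Delta f'-(x+1+\beta)f=\Delta^{3/2}\big(f/\sqrt\Delta\big)',\\
F&=2\beta s-sU+s(2x-2-2\beta-s)U'+6xU'^2-4UU' .
\end{aligned}
$$

The coefficient $F_\ell$ of $s^\ell$ in $F$ is a polynomial of degree at most two in the quantities $U_i$, $U_i'$ and $xU_i'$ with $i<\ell$. Thus (14) is a linear equation for $U_\ell$, once the lower cumulants are known.

### B. Existence of the Expansion

We work on the interval $x\ge\delta$ in region (i), and on $x>0$ in region (ii). In both cases $\Delta/(1+x)^2$ is bounded above and below by positive constants. Implied constants may depend on $\delta$ and on the indices, but not on $x$, $\beta$ or $n$.

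For smooth $f$ with $f(\infty)=0$, set

$$
\|f\|_j=\max_{i\le j}\ \sup_x\ (1+x)^2\,|\theta^i(f')| .
$$

Integrating $f'$ from infinity, and using $\theta f=xf'$, gives

$$
|\theta^if|\lesssim\frac{\|f\|_j}{1+x}\qquad(i\le j+1).\tag{15}
$$

We also have $\|fg\|_j\lesssim\|f\|_j\|g\|_j$ and $\|\theta f\|_j\lesssim\|f\|_{j+1}$.

**Lemma 1.** *Let $g$ be smooth, with $|\theta^ig|\le M$ for $i\le j$. Then $Lf=g$ has a unique solution $f=L^{-1}g$ that vanishes at infinity, and $\|f\|_j\lesssim M$.*

*Proof.* The solution is $f=-\sqrt\Delta\int_x^\infty g\Delta^{-3/2}$, so $|f|\lesssim M/(1+x)$. We have

$$
f'=\Delta^{-1}\big(g+(x+1+\beta)f\big),\qquad |\theta^i\Delta^{-1}|\lesssim(1+x)^{-2}.
$$

This proves the case $j=0$. The Leibniz rule and (15) give the general case by induction on $j$. ∎

**Lemma 2.** *For every $\ell$ and $j$, $\|U_\ell\|_j=O(n^{2\ell})$ as $n\to\infty$. In region (ii), for large $n$, $U_1(0+)=-1$ and $U_\ell(0+)=0$ for $\ell\ge2$.*

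*Proof.* Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $\mathbf W$, and put $\hat{\mathcal I}=\mathcal I-n\ln(1+1/x)$. Then

$$
\hat{\mathcal I}'=\sum_{\nu=1}^n\frac{1-\omega_\nu}{(x+\omega_\nu)(1+x)} .
$$

Uniformly in $\omega>0$, we have $|\theta^i(x+\omega)^{-1}|\lesssim(x+\omega)^{-1}$. Hence $\|\hat{\mathcal I}\|_j\lesssim\operatorname{tr}(\mathbf I+\mathbf W)$ in region (i), and $\|\hat{\mathcal I}\|_j\lesssim\operatorname{tr}(\mathbf W+\mathbf W^{-1})$ in region (ii).

The variable $n\mathbf W_{\nu\nu}$ is the squared length of a row of $\mathbf H$, so it has the law $\mathrm{Gamma}(m)$. The variable $n/(\mathbf W^{-1})_{\nu\nu}$ is the squared distance from that row to the span of the others, so it has the law $\mathrm{Gamma}(m-n+1)$. In region (ii), $m-n\ge\delta n$. The diagonal entries that we need therefore have bounded $\ell$-th moments for large $n$, and Minkowski's inequality gives $\mathbb E\|\hat{\mathcal I}\|_j^\ell=O(n^\ell)$.

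The $\ell$-th cumulant $\hat\kappa_\ell$ of $\hat{\mathcal I}$ is a fixed linear combination of products of moments of total order $\ell$. So $\|\hat\kappa_\ell\|_j=O(n^\ell)$ for every $j$. Both claims now follow from

$$
U_1=\frac{x\hat\kappa_1'}{n}-\frac1{1+x},\qquad U_\ell=\frac{n^{\ell-2}}{\ell!}\,x\hat\kappa_\ell'\quad(\ell\ge2).\qquad∎
$$

*Proof of Theorem 1(a).* We show by induction on $\ell$ that there are functions $u_{\ell,k}$, depending on $\beta$ but not on $n$, such that $\|u_{\ell,k}\|_j=O(1)$ and

$$
\Big\|U_\ell-\sum_{k<N}u_{\ell,k}n^{-2k}\Big\|_j=O(n^{-2N})\qquad\text{for all }j,N.\tag{16}
$$

Put $V_\ell=L^{-1}F_\ell$ and $Tf=L^{-1}\theta^2(f')$. By the induction hypothesis, (15) and Lemma 1, $V_\ell$ has an expansion of the form (16). For $\ell=1$ this is immediate, since $F_1=2\beta$. Lemma 1 also gives $\|Tf\|_j\lesssim\|f\|_{j+2}$.

Equation (14) says that $U_\ell=V_\ell+n^{-2}TU_\ell$. Iterating,

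$$
U_\ell=\sum_{k<N+\ell}n^{-2k}\,T^kV_\ell+n^{-2N-2\ell}\,T^{N+\ell}U_\ell .
$$

The exponent in Lemma 2 does not depend on $j$, so the last term is $O(n^{-2N})$ in every norm. This proves (16).

Now define

$$
C_{\ell,k}=\ell!\int_\infty^{\beta/P}u_{\ell,k}(x)\,\frac{dx}x ,\tag{17}
$$

and let $\rho$ be the remainder in (16). To obtain (9), it suffices to show that $\int|\rho|\,dx/x=O(n^{-2N})$ over the working interval. In region (i) this follows from (15).

In region (ii), let $n\to\infty$ in (16) with $\beta$ fixed, and evaluate at $x=0+$. Lemma 2 gives

$$
u_{1,0}(0+)=-1,\qquad u_{\ell,k}(0+)=0\quad\text{for }(\ell,k)\ne(1,0).\tag{18}
$$

Thus $\rho(0+)=0$. It follows that $|\rho|\lesssim n^{-2N}\min(x,1/x)$, which gives the required bound. ∎

### C. Cumulants to Leading Order in $n$

Write $Y_k=\sum_\ell u_{\ell,k}s^\ell$. By (17), $\theta\mathcal K_k=Y_k$ and $\mathcal K_k$ vanishes at $x=\infty$. By (16), the series $\sum_kY_kn^{-2k}$ satisfies (12) and (13) order by order. Power series in $s$ with coefficients analytic in $x$ form an integral domain, so we may cancel nonzero factors.

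To find $Y_0$, set

$$
p=-xE,\qquad v=-x^2E(1+D),\qquad a=v+\beta .
$$

From (8), writing $\beta$ as the product of the first two left sides when computing $a$, we get

$$
a=x^2AB(1+A)(1+B),\qquad p+s=-xC(1+A)(1+B),\qquad c=x(A+B-C+2AB).
$$

Consequently

$$
v+cp=-2aC,\qquad p(p+s)=aC^2,\qquad cC+2p+s=-xC(1+C).
$$

Substituting into $Q$ and its partial derivatives gives

$$
Q=0,\qquad Q_v=-4aC(1+C)=-4x^2E\Pi,\qquad Q_p=-xQ_v,\qquad Q_s=-xAB\,Q_v .\tag{19}
$$

Let $Y=xp-v$. Differentiating $Q=0$ in $x$ gives $v'=xp'$, so $Y'=p$ and $xY'-Y=v$. Differentiating it in $s$ gives $\partial_sY=-xAB$.

Since $xQ_v+Q_p=0$, the series $Y$ solves (14) with the term in $n^{-2}$ removed. It vanishes at $s=0$ and at $x=\infty$. By Lemma 1, these conditions determine its coefficients one after another. Hence $Y=Y_0$, that is,

$$
Y_0=x^2ED,\qquad \partial_sY_0=-xAB.\tag{20}
$$

Let $\Phi$ be the right side of (10). By (8), $\beta+s=x(B-C)(1+A)$ and $1+s=x(A-C)(1+B)$. So the partial derivatives of $\Phi$ in $A$ and $B$ vanish, and $\theta\Phi=-xAB=\partial_sY_0$. Since $\Phi$ vanishes at $x=\infty$, this proves (10).

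### D. Cumulants to Second and Higher Order in $n$

For $k\ge1$, the series $Y_k$ enters the coefficient of $n^{-2k}$ in (12) only through $Q_v(xY_k'-Y_k)+Q_pY_k'$. By (19), this equals $4x^2E\Pi\,Y_k$. With $\tilde U=\sum_{i<k}Y_in^{-2i}$, we obtain

$$
4x^2E\Pi\;Y_k=[n^{-2k}]\Big\{n^{-2}(x\tilde U'')^2-Q(x\tilde U'-\tilde U,\tilde U')\Big\},\tag{21}
$$

where $[n^{-2k}]$ extracts a coefficient. By induction, every $u_{\ell,k}$ is rational in $x$, $\beta$ and $\sqrt\Delta$. This proves Theorem 1(c).

It remains to prove (11). We keep $p,v,a$ as in Section III-C. The right side of (13) then vanishes, and differentiating it in $x$ gives

$$
\big[(x+c)^2-4x(2p+s)-4a\big]\,p'=2x^2E\Pi .
$$

By the formulas for $a$, $p+s$ and $c$, the bracket equals $x^2J$. So $Y_0''=p'=2E\Pi/J$, and (21) with $k=1$ gives

$$
Y_1=E\Pi/J^2.\tag{22}
$$

Put $\tau=2\Pi/J$. Differentiating $p=-xE$, $Y_0=x^2ED$ and $2(v+cp)-4p(p+s)=-4x^2E\Pi$ in turn gives

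$$
\frac{\theta E}{E}=-1-\tau,\qquad \theta D=(\tau-1)D-1,\qquad \frac{\theta\Pi}{\Pi}=\frac{D-2E}{J}-1 .
$$

Since $J=D^2+4E$, it follows that

$$
\theta\ln\big(\Pi\sqrt J\big)=\tau-2-6\tau E/J .
$$

By (8), the numerator in (11) equals $-\beta s/(x^3E)$, so $\theta$ of its logarithm is $\tau-2$. Applying $\theta$ to the right side of (11) therefore gives $\tau E/(2J)=Y_1$. That side also vanishes at $x=\infty$. This proves (11) and completes the proof of Theorem 1. ∎

**Remark 1.** The functions $y_\ell$ and $z_\ell$ of [8] are $u_{\ell,0}$ and $u_{\ell,1}$. In each recursion there, the derivative of the unknown function is found to cancel. All these cancellations are instances of $Q_p=-xQ_v$. In classical terms, $Q(xY'-Y,Y')=0$ is a Clairaut equation and $Y_0$ is its singular solution.

**Remark 2.** Every $C_{\ell,0}$ and $C_{\ell,1}$ follows from (10) and (11) by differentiation alone, using

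$$
\partial_s(A,B,C)=\frac{1}{xJ}\Big(A(1+A-B+C),\ B(1-A+B+C),\ -(1+C)D\Big).
$$

For example, with $A$, $B$ and $D$ evaluated at $s=0$,

$$
\begin{aligned}
C_{1,0}&=\beta\ln(1+A)+\ln(1+B)-xAB, &
C_{2,0}&=\ln\frac{(1+A)(1+B)}{D},\\
C_{3,0}&=\frac{AB}{xD^3}\Big(2-\frac{B}{1+A}-\frac{A}{1+B}\Big), &
C_{1,1}&=\frac{AB}{12xD^3}\Big(2+\frac{D(D+1)}{(1+A)(1+B)}\Big).
\end{aligned}
$$

As a check, $\beta=3/2$ and $P=6$ give $A=1$ and $B=3$. Then $C_{3,0}=0.024$, $C_{4,0}=-0.119616$, $C_{1,1}=0.046$ and $C_{2,1}=0.025328$, in agreement with the expressions in [8].

## IV. Large SNR Analysis

Fix $n$ and let $P\to\infty$. Then $\mathcal I-n\ln(P/\beta)=\ln\det(x\mathbf I+\mathbf W)$ tends to $\ln\det\mathbf W$, and all moments converge by dominated convergence. By Gram–Schmidt orthogonalization of the rows of $\mathbf H$, $\det(n\mathbf W)$ is a product of independent $\mathrm{Gamma}(j)$ variables with $m-n<j\le m$. Writing $\psi$ for the digamma function, we get

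$$
\frac{d}{d\lambda}\ln\mathbb E(\det\mathbf W)^\lambda=\sum_{j=m-n+1}^m\psi(j+\lambda)-n\ln n .\tag{23}
$$

**Corollary 1** (unequal arrays). *Fix $\beta=m/n>1$, and let $\mathsf B_{2k}$ be the Bernoulli numbers. As $P\to\infty$, coefficient by coefficient in $s$,*

$$
\begin{aligned}
\partial_s\mathcal K_0-\ln(P/\beta)&\to(\beta+s)\ln(\beta+s)-(\beta-1+s)\ln(\beta-1+s)-1,\\
\partial_s\mathcal K_k&\to\frac{\mathsf B_{2k}}{2k}\Big[(\beta-1+s)^{1-2k}-(\beta+s)^{1-2k}\Big]\qquad(k\ge1).
\end{aligned}
$$

*In particular, every $C_{\ell,k}$ other than $C_{1,0}$ stays bounded.*

*Proof.* The limits exist by (17), (18) and the boundedness of $u_{\ell,k}'$. Since (9) is uniform in $P$, they are the coefficients in the large-$n$ expansions of the cumulants of $\ln\det\mathbf W$. At $\lambda=ns$, the sum in (23) telescopes to

$$
\big[z\psi(z)\big]_{z=n(\beta-1+s)}^{z=n(\beta+s)}-n .
$$

Now insert Stirling's series $z\psi(z)\sim z\ln z-\frac12-\sum_{k\ge1}\mathsf B_{2k}z^{1-2k}/(2k)$, which may be differentiated term by term, and compare coefficients of $n^{1-2k}$. ∎

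**Corollary 2** (equal arrays). *Let $\beta=1$. As $P\to\infty$,*

$$
C_{1,0}=\ln P-1+o(1),\qquad C_{2,0}=\tfrac12\ln(P/4)+o(1),\qquad C_{3,0}\to\tfrac14,
$$

*and, for fixed $\ell,k\ge1$,*

$$
C_{\ell,1}\sim\frac{(\ell-1)!}{2^{\ell+3}}P^{\ell/2},\qquad
C_{1,k}\sim\frac{P^{k-1/2}}{16}\prod_{i=2}^k\frac{(2i-3)^2(2i-1)}{32\,i}.
$$

*The expansion (9) of the variance is not uniform over all $P$.*

*Proof.* At $s=0$ we have $A=B$ and $A(1+A)=P$, so the first three claims follow from Remark 2. For fixed $n$, the variance has a finite limit by (23), while $C_{2,0}\to\infty$. This rules out uniformity.

For $C_{\ell,1}$, put $\epsilon=P^{-1/2}$, $s=\epsilon\sigma$ and $A=B=\eta/\epsilon$. Then (8) becomes

$$
\eta(\epsilon+\eta+\epsilon C)=1,\qquad C(\epsilon+2\eta)=-\sigma .
$$

The solution is analytic near $(\epsilon,\sigma)=(0,0)$, with $\eta=1$ and $C=-\sigma/2$ at $\epsilon=0$. The powers of $\epsilon$ in (11) cancel. So $\mathcal K_1$ is analytic there too, and equals $-\frac18\ln(1-\sigma/2)$ at $\epsilon=0$. Comparing coefficients of $\sigma^\ell$ gives the claim.

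For $C_{1,k}$, (14) gives $Lu_{1,k}=\theta^2u_{1,k-1}'$, and (20) gives $u_{1,0}=-1+\sqrt x+O(x)$. Each $u_{1,k}$ is a convergent Laurent series in $\sqrt x$ near zero, and $Lx^\nu=(4\nu-2)x^\nu+(\nu-1)x^{\nu+1}$. Hence $u_{1,k}\sim\gamma_kx^{1/2-k}$ for $k\ge1$, where

$$
\gamma_0=1,\qquad 4k\gamma_k=(k-\tfrac32)(k-\tfrac12)^2\gamma_{k-1}.
$$

Integrating by (17) finishes the proof. ∎

**Remark 3.** These corollaries contain the large-SNR cumulant series of [8, Section IV], with two corrections to the arXiv text. For $\beta>1$, the $n^{-5}$ term of the mean has the opposite sign. For $\beta=1$, the leading term of the variance contains $P/4$ in place of $P/2$.

## V. Conclusion

For IID Rayleigh fading, the Painlevé representation of the MGF follows from polynomial division and integration by parts. Differentiating it gives a triangular linear system for the cumulants, and iterating this system proves the expansion of [8] with a remainder bound. The estimate needs $\Delta$ to stay away from zero. Since $\Delta=(\beta-1)^2$ at infinite SNR, this also explains why equal and unequal arrays behave differently there.

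## Appendix: Relation with Earlier Derivations

The most direct earlier proof of Proposition 1 that we know is that of [5], [6]. The variables $R$, $S$ and $r$, the derivatives (7) and the idea of the final elimination come from there. Identities (5) and (6) are equations (4.20), (4.17) and (4.14) of [6].

The simplification lies in how these three identities are reached. In [6] they require raising and lowering operators, two compatibility conditions, a sum rule over all lower degrees, and the partial fraction expansion of that rule. Here they require one factorization, used twice, and one integration by parts formula. The factorization is an elementary form of a familiar fact about semi-classical weights: the residue matrices of the associated differential system have fixed eigenvalues. See [17] for that setting.

The case $\ell=1$ of (14) is the known third-order equation for the resolvent of the Laguerre unitary ensemble; see [18]. The Painlevé equation supplies an equation with the same linear part for every higher cumulant, which lets the iteration of [12] reach all of them.

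Up to signs and normalization, $Y_0$ in (20) and $Y_1$ in (22) are Arquès' generating functions for rooted hypermaps on the sphere and the torus [13]–[15]. A differential recursion in the genus for related counts appears in [19]. Arquès' formulas suggested the substitution (8), but no enumeration result is used in the proofs.
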